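# The Minimax Regret of Learning Deterministic Continuous-Time Systems with Lipschitz Continuous Controls

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine how much reward must be lost in learning to control an unknown deterministic continuous-time system with Lipschitz continuous controls. The state has dimension $n$, the action has dimension $m$, and the dynamics and reward are Lipschitz. For a sufficiently large discount rate, the minimax regret against the Q-function, over $K$ episodes with sampling interval $h\in[0,1]$, is
$$K\Big(K^{-1/D}+(h/K)^{1/(n+m)}\Big),\qquad D=n+\max\{m-1,\ m/2\},$$
up to logarithmic factors. Fast sampling therefore removes exactly one dimension from the learning problem when $m\ge2$, and exactly half a dimension when $m=1$. The upper bound rests on a splicing construction. It makes any random control revisit the same places rarely, while respecting the Lipschitz constraint and almost preserving every discounted return.

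## 1 Introduction

Reinforcement learning (RL) for physical systems must deal with dynamics that evolve in continuous time. Kim, Shin and Yang [1] showed that the Q-function remains meaningful in this setting if the action is required to be Lipschitz in time. Their convergence theorem concerns an update performed at all state-action pairs simultaneously. Their practical algorithm instead collects data along episodes, each started from a random state-action pair and sampled at interval $h$. This raises a question: how much reward must any such learner lose, and how much of the loss can faster sampling remove?

A continuously observed episode reveals the model along a curve, so one may hope to gain a dimension over discrete time. However, a good controller may rest at one point or run around a short loop, and then additional samples are useless. Moving the action elsewhere takes time, loses reward and disturbs the state. The disturbance may carry the system away from the region that needed exploring. Moreover, an optimal action often moves at the maximal speed already, leaving no room for a perturbation.

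In discrete time, the relevant dimension is $d=n+m$. Yang, Ni and Wang [3] prove a regret bound $O(\epsilon^{-d}+\epsilon K)$ for deterministic Lipschitz systems with a fixed horizon. For one-step control, the worst-case rates of Vinod, Israel and Topcu [4] depend on the state and action dimensions only through their sum. For noiseless Lipschitz optimization in dimension $d\ge2$, the cumulative regret of $K$ queries has order $K^{1-1/d}$; see [5]. Bandits with movement costs [6] charge for changing the action, but give no observations along the way.

In continuous time, Treven et al. [7] bound the regret for dynamics in a reproducing kernel Hilbert space under several measurement strategies. Recent work also treats Poisson decision epochs [8] and frequently observed diffusions [9]. For the Q-function of [1], Cho and Kim [2] study the dependence on the Lipschitz bound, but not the cost of learning. To our knowledge, no earlier result identifies the effective dimension of deterministic Lipschitz control under continuous observation.

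In this work, we obtain matching bounds for all $n$, $m$ and $h$. A fixed $h>0$ gives the familiar order $K^{1-1/d}$. Continuous observation gives $K^{1-1/(d-1)}$ when $m\ge2$. For a scalar action the order is $K^{1-1/(n+1/2)}$, and the full gain of one dimension is impossible.

Our main tool is to cut near-optimal trajectories into pieces and reconnect pieces that meet at the same state with nearby actions. Resampling the future given the present preserves occupation measures. This principle is classical [10], and concatenations of this kind appear in the mimicking theorem of Brunick and Shreve [11]. The new points are the choice of the permitted action jump from the local speed of the control, the removal of that jump within the Lipschitz constraint, and a sharp bound on repeated visits. We then select one exploration policy by a minimax argument, as in policy elimination for contextual bandits [12].

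Section 2 formulates the problem and states the regret bounds. Section 3 presents the splicing result, and Section 4 turns it into an algorithm. Appendix A constructs one splicing step, and Appendix B contains the remaining proofs.

## 2 Episodic Learning with Lipschitz Continuous Controls

Let $n,m\ge1$ and $d=n+m$, and write $z=(x,a)\in\mathbb R^n\times\mathbb R^m$. We consider the system
$$\dot x(t)=f(x(t),a(t)),\qquad a\in\mathcal A:=\{a:[0,\infty)\to\mathbb R^m \mid a\text{ is }L\text{-Lipschitz}\}.$$
As in [1], the Q-function of a model $M=(f,r)$ is
$$Q^M(z):=\sup_{a\in\mathcal A}\Big\{\int_0^\infty e^{-\gamma t}r(z(t))\,dt\ \Big|\ z(0)=z\Big\}.$$

**Assumption 1.** The model belongs to the class $\mathcal M$ defined by $|f|,|r|\le B$, $\operatorname{Lip}r\le B$ and $\operatorname{Lip}f\le\ell$. The positive constants $L,B,\ell,\gamma$ are known, and $\gamma>3\ell$.

Throughout, $c$ and $C$ denote positive constants that depend only on $n,m,L,B,\ell,\gamma$.

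### 2.1 Episodes and Regret

Episode $k$ starts from a pair $z_k$ drawn from a known distribution $\nu$ on $[0,1]^d$. It ends without warning at a time $\tau_k$ that is exponential with rate $\gamma$, so its expected total reward is the discounted return.

A *reading* at time $t\le\tau_k$ reveals $z(t)$, $f(z(t))$ and $r(z(t))$. If $h\in(0,1]$, one reading is taken at a uniformly random instant of each interval $[jh,(j+1)h)$. If $h=0$, readings are taken at all times. All these random inputs are independent.

A learning algorithm may randomize and may use feedback within an episode. Its controls must lie in $\mathcal A$ and start at the prescribed action. They must be nonanticipative: the controls up to a given instant are unchanged if we alter inputs not yet revealed, or replace the model by one that gives the same readings so far. The regret is
$$\operatorname{Reg}_K:=\mathbb E\sum_{k=1}^K\Big[Q^M(z_k)-\int_0^{\tau_k}r(z(t))\,dt\Big].$$
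Each summand has nonnegative conditional mean given the model, the earlier episodes and $z_k$.

### 2.2 Minimax Regret

Set
$$D:=n+\max\{m-1,\ m/2\},\qquad \varepsilon:=K^{-1/D}+(h/K)^{1/d}.$$

**Theorem 1.** *Let $\nu$ be uniform on $[0,1]^d$, $K\ge3$ and $h\in[0,1]$. For every learning algorithm there is a model in $\mathcal M$, with $f\equiv0$, on which $\operatorname{Reg}_K\ge cK\varepsilon$.*

**Theorem 2.** *Suppose that Assumption 1 holds. For every $\nu$, $K\ge3$ and $h\in[0,1]$, there is a learning algorithm such that, on every model in $\mathcal M$,*
$$\operatorname{Reg}_K\le CK\varepsilon(\log K)^C .$$

Comparing the two terms of $\varepsilon$ gives the following orders, up to logarithmic factors. The critical interval is the value of $h$ below which faster sampling no longer improves the order.

| | Fixed $h>0$ | $h=0$ | Critical interval |
|---|---|---|---|
| $m=1$ | $K^{n/(n+1)}$ | $K^{(2n-1)/(2n+1)}$ | $K^{-1/(2n+1)}$ |
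| $m\ge2$ | $K^{(d-1)/d}$ | $K^{(d-2)/(d-1)}$ | $K^{-1/(d-1)}$ |

## 3 Splicing Lipschitz Continuous Controls

The result of this section involves no learning. It rearranges a given random trajectory so that it visits many different places.

### 3.1 Labelled Paths

Fix a finite list of vector fields $f_i$ with $|f_i|\le B$ and $\operatorname{Lip}f_i\le\ell$. A *path* is a function $z=(x,a)$ with $a\in\mathcal A$ and $\dot x(t)=f_{\iota(t)}(z(t))$ a.e., together with the measurable index $\iota$.

A *labelled path* also carries a measurable function $u:[0,\infty)\to\delta\mathbb Z^d\cup\{\varnothing\}$. We call $t$ *labelled* if $u(t)\ne\varnothing$. Labels will record the places that we wish to visit. We identify indices and labels that agree a.e., and statements about labelled times are understood a.e.

Given a Lipschitz function $\psi\ge1$ and $p\in(0,1]$, the *clock* of a labelled path is
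$$\alpha(t):=\int_0^t\Big(\psi(z(s))+\frac1p\mathbf 1\{u(s)\neq\varnothing\}\Big)ds .$$
For a random labelled path, the *mass* of a label $v$ is
$$\mu_v:=\mathbb E\int_0^\infty e^{-\gamma t}\mathbf 1\{u(t)=v\}\,dt .$$
We write $\mathcal C:=\{v:\mu_v>0\}$. We also set $\chi:=1/2$ if $m=1$, and $\chi:=0$ otherwise.

### 3.2 Repeated Visits

**Proposition 1.** *There is a constant $C_0$ with the following property. Let $0<\delta\le1$, $J:=\lceil\log_2(4/\delta)\rceil$, $R\ge1$ and $C_0J\delta\operatorname{Lip}\psi\le1$. Suppose that a random labelled path satisfies $|z(0)|\le R$, and that $\alpha\le2$ and $|z-u|\le\sqrt d\,\delta$ at labelled times. Then there is a random labelled path $(\tilde z,\tilde u)$ such that:*

*(i) $\tilde z(0)$ has the same law as $z(0)$;*

*(ii) for every Lipschitz function $\phi$,*
$$\Big|\mathbb E\int_0^\infty e^{-\gamma t}\phi(\tilde z)\,dt-\mathbb E\int_0^\infty e^{-\gamma t}\phi(z)\,dt\Big|\le CJ\delta\operatorname{Lip}\phi;$$

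*(iii) $\tilde\alpha\le4$ and $|\tilde z-\tilde u|\le CJ^2\delta$ at its labelled times;*

*(iv) the times $\Theta_v:=\int_0^\infty\mathbf 1\{\tilde u(t)=v\}\,dt$ satisfy*
$$\mathbb E\Theta_v\ge\frac{\mu_v}2,\qquad \sum_{v\in\mathcal C}\frac{\mathbb E\Theta_v^2}{\mu_v}\le CJ^3R^d\,\delta^{-D}p^{\chi}.$$

To interpret (iv), take $p=1$ and a path that rests at a uniformly random point. The corresponding sum for the original path has order $\delta^{-d}$. Splicing lowers it to about $\delta^{-D}$ while changing returns by about $\delta$.

The exponent comes from the sum
$$\delta^{-n-1}\sum_{\delta\le\rho\lesssim\sqrt\delta}\rho^{2-m}$$
over dyadic jump sizes $\rho$. A jump of size $\rho$ costs about $\rho^2$, and there are about $\rho^{-m}$ action cubes of that size. The largest jumps dominate when $m=1$, and the smallest dominate when $m\ge3$.

## 4 Exploration by Splicing

We now describe the algorithm of Theorem 2. We may assume that $K$ exceeds a large constant, because the bound is otherwise trivial. We may also assume $h>0$. Indeed, a learner with $h=0$ can simulate the interval $K^{1-d/D}$, which only doubles $\varepsilon$.

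Set $\sigma:=1/K$, $H:=2\gamma^{-1}\log K$ and $R:=\sqrt d+(B+L)(H+4)$. Up to time $H+4$, all paths starting in $[0,1]^d$ stay in the ball of radius $R$. Cover this ball by disjoint cubic *cells* of diameter $\sigma$, and let $\mathcal G$ be the set of their centers.

The algorithm uses only readings taken by time $H+4$. For the first such reading in each cell, it stores $f$ and $r$, rounded on fixed lattices with errors at most $\ell\sigma$ and $B\sigma$. There are finitely many possible records, so choices based on the record are measurable. Let $\mathcal D\subset\mathcal G$ be the centers of the recorded cells.

A model in $\mathcal M$ is *consistent* if its values at each $g\in\mathcal D$ differ from the stored ones by at most $2\ell\sigma$ and $2B\sigma$, respectively. The true model is consistent. Define the bounded $1$-Lipschitz function
$$w(z):=2\sigma+\min\big\{\operatorname{dist}(z,\mathcal D),\ \max\{1,B/\ell\}\big\}.$$
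Any two consistent models satisfy
$$|f-f'|\le2\ell w,\qquad|r-r'|\le2Bw.\tag{4.1}$$

A *policy* is a probability kernel from initial pairs to admissible open-loop controls. Let $V^M(\pi)$ be its expected discounted return in $M$, and let $V^M_\star:=\int Q^Md\nu$.

For each $M$, fix an optimal policy $\pi_M$. It exists by the measurable maximum theorem [13, Theorem 18.19], since the return is continuous and $\{a\in\mathcal A:a(0)=0\}$ is compact under locally uniform convergence.

The *occupation measure* of a random path is $\mathbb E\int_0^\infty e^{-\gamma t}\mathbf 1\{z(t)\in\cdot\}\,dt$. Let $\mu^M$ be that of $\pi_M$ in the model $M$. We measure the remaining uncertainty by
$$\mathcal E:=\sup_{M\text{ consistent}}\int w\,d\mu^M .$$
This quantity is at most $C$ and cannot increase as the record grows. We call $\pi$ *safe* if $V^M_\star-V^M(\pi)\le16B\mathcal E$ for all consistent $M$.

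**Proposition 2.** *Let $\bar\mu$ be a finite convex combination of measures $\mu^M$ of consistent models. Consider a random path that starts with law $\nu$ and uses only consistent vector fields. Suppose that its occupation measure $\mu$ satisfies*
$$\Big|\int\phi\,d\mu-\int\phi\,d\bar\mu\Big|\le\mathcal E\operatorname{Lip}\phi\quad\text{for all Lipschitz }\phi.$$
*Then the conditional law of its control given its initial pair is a safe policy. In particular, $\pi_M$ is safe for every consistent $M$.*

By Assumption 1, $\theta_0:=2\ell/(\gamma-\ell)<1$. Fix $\theta:=(1+\theta_0)/2$. For $g\in\mathcal G$, consider the probability that an episode of $\pi$ gives a reading within distance $\theta w(g)$ of $g$ by time $H+4$. Let $P_\pi(g)$ be its infimum over consistent models. Finally, set
$$N:=\mathcal E^{-D}+h\mathcal E^{-d}.$$

**Proposition 3.** *There is $\Lambda=(\log K)^C$ such that, for every record with $\mathcal E\ge\varepsilon$, there are a safe policy $\pi$ and a set $\mathcal U\subset\mathcal G$ with the following properties:*

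*(i) $w(g)\ge K^{-3/4}$ and $P_\pi(g)\ge1/(\Lambda N)$ for all $g\in\mathcal U$;*

*(ii) if $M$ is consistent and $\int w\,d\mu^M\ge\mathcal E/2$, then the cells centered in $\mathcal U$ contribute at least $\mathcal E/\Lambda$ to this integral.*

> **Algorithm 1: Exploration by splicing** (stopped after $K$ episodes)
>
> 1. Initialize an empty record.
> 2. While $\mathcal E>\varepsilon$:
>    - choose $\pi$ as in Proposition 3;
>    - run $\pi$ for $\lceil\Lambda N\log(2|\mathcal G|)\rceil$ episodes;
>    - update the record, $w$ and $\mathcal E$.
> 3. Run $\pi_M$ for any consistent $M$ in the remaining episodes.

### 4.1 Discussion

**No additional speed.** The exploring controls obey the same bound $L$ as the controls that define $Q^M$. Splicing changes the action only where the trajectory makes little net progress in the action variable. No regularity or uniqueness of optimal controls is needed.

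**No feedback within episodes.** Algorithm 1 is open-loop in each episode, whereas Theorem 1 allows arbitrary feedback. Such feedback therefore improves the minimax regret by at most logarithmic factors.

**Scope.** Algorithm 1 is model-based, and we do not claim that it is computationally efficient. We make no claim about the regret of the Hamilton–Jacobi DQN algorithm of [1] beyond the general lower bound. The upper bound uses exact readings, randomized reading times, a known initial distribution and the condition $\gamma>3\ell$.

## 5 Conclusions

We have determined, up to logarithmic factors, the minimax regret of learning with Lipschitz continuous controls, jointly in the number of episodes and the sampling interval. Fast observation saves one dimension for vector actions and half a dimension for scalar actions. We leave open whether the logarithms can be removed, whether $\gamma>\ell$ suffices, and whether the same rate holds for adversarial initial pairs.

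## Appendix A: One Splicing Step

Keep $\delta,J,p,\psi,R$ and the numbers $\mu_v$ of Proposition 1 fixed. For any random labelled path, define
$$\Gamma(T):=\sum_{v\in\mathcal C}\frac1{\mu_v}\,\mathbb E\int_0^\infty e^{-\gamma s}\mathbf 1\{u(s)=v\}\int_s^{s+T}\mathbf 1\{u(s')=v\}\,ds'\,ds .$$
This measures repeated visits at time lags up to $T$. The next lemma doubles the range of lags at an additive cost.

**Lemma 1.** *Let $\delta\le T<4$, $A\le4-2/J$ and $\Delta\ge\delta$. Suppose that a random labelled path has $|z(0)|\le R$ and label masses at most $\mu_v$. Suppose also that $\alpha\le A$ and $|z-u|\le\Delta$ at labelled times. If $C_0$ is large enough, there is a random labelled path $(\tilde z,\tilde u)$ such that:*

*(a) the initial law is unchanged, and the expected discounted integral of any Lipschitz $\phi$ changes by at most $C\delta\operatorname{Lip}\phi$;*

*(b) $\tilde\alpha\le A+2/J$ and $|\tilde z-\tilde u|\le\Delta+CJ\delta$ at its labelled times;*

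*(c) each label mass is multiplied by a factor in $[1-\frac1{2J},1]$;*

*(d) $\tilde\Gamma(2T)\le\Gamma(T)+C|\mathcal C|\min\{\Delta,p\}+CJ^2R^d\delta^{-D}p^\chi$.*

*Proof.* **Step 1: slow times.** For $\rho\in\{\delta,2\delta,4\delta,\dots\}$, call a time $s$ *$\rho$-slow* if $[s,s+\delta T/\rho]$ contains an interval $[t_1,t_2]$ with
$$L(t_2-t_1)\ge2\rho,\qquad|a(t_2)-a(t_1)|\le\tfrac12L(t_2-t_1).\tag{A.1}$$
This requires $\rho^2\le L\delta T/2$, so at most $CJ$ values of $\rho$ occur. Let $\rho(s)$ be the largest one for which $s$ is slow, or $0$ if there is none. The definition gives the following fact.

> (F) If $s$ is not $\rho$-slow and $F\subset\mathbb R^m$ has diameter at most $\Delta'$, then the times in $[s,s+\delta T/\rho]$ at which $a\in F$ form a set of diameter at most $2\max\{\rho,\Delta'\}/L$.

For each $\rho$, partition $\mathbb R^m$ into cubes of diameter $\rho$. For any such cube $F$ and any $s$,
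$$\big|\{s'\in(s,s+2T]:\rho(s')=\rho,\ a(s')\in F\}\big|\le\frac{16\rho^2}{L\delta}.\tag{A.2}$$
To see this, split $(s,s+2T]$ into $4\rho/\delta$ intervals of length $\delta T/(2\rho)$. The times being counted are not $2\rho$-slow. By (F), those in one interval differ by at most $4\rho/L$.

**Step 2: cutting and reconnecting.** Independently of the path and of each other, draw $U$, $\xi$ and $\vartheta$ uniformly from $(0,T]$, $[0,\delta]^n$ and $[0,1/J]$. The *candidate times* are $s_k:=U+kT$, $k\ge0$. Cut the path at each candidate with $\rho(s_k)>0$.

When $\rho(s)>0$, define the *node*
$$\omega(s):=\big(x(s)+\xi,\ \alpha(s)+\vartheta,\ \rho(s),\ F(s)\big),$$
where $F(s)$ is the cube of diameter $\rho(s)$ containing $a(s)$.

The cuts $S_1<S_2<\cdots$ divide the path into an initial piece $P_0$ and later pieces $P_1,P_2,\dots$. The last piece, if there is one, is infinite. Each piece records its restrictions of $z,\iota,u,\alpha$, shifted to start at time zero, as well as $\xi,\vartheta$ and its entry and exit nodes. Pieces form a standard Borel space, and every later piece has duration at least $T$.

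Let $\Pi$ be the finite measure $\mathbb E\sum_{j\ge1}e^{-\gamma S_j}\mathbf 1\{P_j\in\cdot\}$. Let $\beta$ be its image under the entry node, and disintegrate $\Pi=\int\Pi_\omega\,\beta(d\omega)$.

Build a new sequence of pieces as follows. Draw the initial piece with the law of $P_0$. Whenever a piece exits at $\omega$, draw the next one from $\Pi_\omega$.

We claim that the discounted measure of later pieces in the new sequence is again $\Pi$. Define
$$\beta_1:=\mathbb E\big[e^{-\gamma S_1}\mathbf 1\{\omega(S_1)\in\cdot\}\big],\qquad \mathcal K(\omega,\cdot):=\int e^{-\gamma|P|}\mathbf 1\{\operatorname{exit}(P)\in\cdot\}\,\Pi_\omega(dP),$$
where $|P|$ is the duration, and absent cuts contribute zero. Then $\beta=\beta_1+\beta\mathcal K$. Since $\mathcal K$ has mass at most $e^{-\gamma T}<1$, we obtain $\beta=\sum_{i\ge0}\beta_1\mathcal K^i$. This sum is the discounted node measure of the new sequence, which proves the claim. Consequently:

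> (P) For every nonnegative function $\Phi$ of the current piece and the time elapsed in it, $\mathbb E\int_0^\infty e^{-\gamma t}\Phi\,dt$ is the same for the original and the new sequence.

We use the superscript $\#$ for the concatenation of the new pieces. Because nodes match, $X:=x^\#+\xi^\#$ and $Y:=\alpha^\#+\vartheta^\#$ are continuous. They satisfy
$$\dot X=f_{\iota^\#}(z^\#),\qquad\dot Y=\psi(z^\#)+p^{-1}\mathbf 1\{u^\#\ne\varnothing\},\qquad Y(0)\ge0 .$$
At labelled times, $Y\le A+1/J\le4$. Hence the labelled times of $u^\#$ lie in $[0,4]$ and have total measure at most $4p$. The same two bounds hold for the original path.

**Step 3: removing the jumps.** Consider a later piece whose entry node has size $\rho$, and measure time from its start. The preceding piece ends at the action $a^\#(0)+b$ for some $|b|\le\rho$.

Take the lexicographically first interval $[t_1,t_2]\subset[0,\delta T/\rho]$ satisfying (A.1). It lies within the piece, since $\delta T/\rho\le T$. Let $\bar a$ be the affine interpolant of $a^\#$ between $t_1$ and $t_2$, and let $\eta:=2\rho/(L(t_2-t_1))\le1$. Define
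$$\tilde a(t):=\begin{cases}a^\#(t)+b,&t\le t_1,\\[2pt](1-\eta)a^\#(t)+\eta\bar a(t)+\dfrac{t_2-t}{t_2-t_1}\,b,&t_1\le t\le t_2,\\[4pt]a^\#(t),&t\ge t_2.\end{cases}$$
The speed on $[t_1,t_2]$ is at most $(1-\eta)L+\eta L/2+\eta L/2=L$. Since $|a^\#-\bar a|\le L(t_2-t_1)/2$ there, we also have $|\tilde a-a^\#|\le2\rho$.

Perform this modification on every later piece, and leave the initial piece unchanged. The result is a control $\tilde a\in\mathcal A$. Each piece contributes at most $2\delta T$ to $\int|\tilde a-a^\#|$, so in global time
$$\int_0^t|\tilde a-a^\#|\,ds\le2\delta(t+4).$$
Let $\tilde x$ solve $\dot{\tilde x}=f_{\iota^\#}(\tilde x,\tilde a)$ with $\tilde x(0)=x^\#(0)$. We have $|X-x^\#|\le\sqrt n\,\delta$, so Gronwall's inequality applied to $\tilde x-X$ gives
$$|\tilde x(t)-x^\#(t)|\le C\delta(1+t)e^{\ell t}.\tag{A.3}$$
Thus $\int_0^\infty e^{-\gamma t}|\tilde z-z^\#|\,dt\le C\delta$. Together with (P), this proves (a).

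Obtain $\tilde u$ from $u^\#$ by erasing labels during the first $T/(2J)$ time units of each later piece. Given the original path, a fixed time is that soon after a candidate with probability at most $1/(2J)$. By (P), this proves (c).

If a label survives at a time when $\tilde a\ne a^\#$, then $\delta T/\rho\ge T/(2J)$, and hence $|\tilde a-a^\#|\le4J\delta$. With (A.3), this proves the distance bound in (b). At labelled times we also have
$$\tilde\alpha\le Y+\operatorname{Lip}\psi\int_0^4|\tilde z-z^\#|\,ds\le A+\frac1J+C\delta\operatorname{Lip}\psi\le A+\frac2J,$$
provided that $C_0$ is large enough. This completes (b).

**Step 4: counting repeated visits.** Erasing labels only decreases $\tilde\Gamma$, so we may work with $u^\#$. Divide the pairs $s<s'\le s+2T$ into three classes.

*Same piece, $s'-s\le T$.* By (P), these pairs contribute at most $\Gamma(T)$.

*Same piece, $s'-s>T$.* By (P), we may count these pairs in the original path. The last candidate $s_k\le s'$ lies in $(s,s+2T]$ and is not a cut, so it is not $\delta$-slow. There are at most two candidates in this interval. The actions at times labelled $v$ lie in a set of diameter $2\Delta$. By (F), the relevant times $s'$ have measure at most $8\Delta/L$, and their measure is also at most $4p$. Since label masses are at most $\mu_v$, this class contributes at most $C|\mathcal C|\min\{\Delta,p\}$.

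*Different pieces.* Let $G_v(\omega)$ be the expected time labelled $v$ during the first $2T$ time units of the new sequence started from $\omega$. By the properties of $Y$, after setting $G_v=0$ on a $\beta$-null set, we have
$$\sum_vG_v(\omega)\le\min\{2T,4p\},\tag{A.4}$$
and $G_v(\omega)=0$ whenever the clock coordinate of $\omega$ exceeds $4$.

Condition on the pieces up to the one containing $s$, and then apply (P). The contribution of this class is at most
$$\sum_{v\in\mathcal C}\frac1{\mu_v}\mathbb E\int_0^\infty e^{-\gamma s}\mathbf 1\{u(s)=v\}\sum_{\substack{s<s_k\le s+2T\\ \rho(s_k)>0}}G_v(\omega(s_k))\,ds,\tag{A.5}$$
now evaluated on the original path.

Only $s\le4$ matters, so $s_k\le12$. The first two coordinates of any contributing node therefore lie in $\mathcal Y:=\{|x|\le CR\}\times[0,4]$. Its cube is one of at most $CR^m\rho^{-m}$ cubes meeting $\{|a|\le CR\}$.

Condition on the original path and average over $U,\xi,\vartheta$. The candidates have intensity $1/T$, and $(\xi,\vartheta)$ has density at most $J\delta^{-n}$. By (A.2), the conditional mean of the inner sum in (A.5) is at most
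$$\frac{J\delta^{-n}}T\sum_{\rho,F}\frac{16\rho^2}{L\delta}\int_{\mathcal Y}G_v(y,\rho,F)\,dy .$$
This bound depends neither on the path nor on $s$. Summing over $v$ and using (A.4), we bound (A.5) by
$$CJR^d\,\delta^{-n-1}\,\frac{\min\{T,p\}}T\sum_{\delta\le\rho\le\sqrt{L\delta T}}\rho^{2-m}.$$
If $m\ge2$, the last sum is at most $CJ\delta^{2-m}$. If $m=1$, it is at most $C\sqrt{\delta T}$, and $\min\{T,p\}/\sqrt T\le\sqrt p$. In both cases, (A.5) is at most $CJ^2R^d\delta^{-D}p^\chi$. This proves (d). ∎

## Appendix B: Proofs

### B.1 Theorem 1

*Proof.* Take $f\equiv0$ and a random reward. It suffices to bound the regret averaged over the reward. Our rewards have bounded size and Lipschitz constant, so multiplying them by a constant places them in $\mathcal M$. Let $1/\delta$ be an integer, and partition $[0,1]^n$ into cubes $X$ of side $\delta$. The *core* of $X$ is the concentric cube of side $\delta/2$.

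**Hidden bumps.** Partition $[0,1]^m$ in the same way. For each $X$, choose an action cube $F_X$ uniformly and independently. Let $r$ be the $\ell^\infty$-distance to the complement of the union of the open cubes $X\times F_X$.

From the core of $X$, moving to the center of $F_X$ and staying there earns at least $e^{-\gamma\sqrt m/L}\delta/(4\gamma)$. Hence $\mathbb EQ^M(z_k)\ge c\delta$.

Suppose that episode $k$ starts in $X$. Compare the actual run with the *null run*, in which the bump over $X$ is removed and all other inputs are unchanged. The null run is independent of $F_X$. Let $Z$ be the number of action cubes in which it takes a reading during those episodes among $1,\dots,k$ that start in $X$.

The two runs agree through episode $k$ unless $F_X$ is one of these cubes. Averaging over $F_X$, the reward of episode $k$ is therefore at most $\delta\cdot\delta^m\tau_k(Z+1)$.

An episode of length $\tau$ takes readings in at most $C(1+\tau)/\max\{\delta,h\}$ cubes. Each earlier episode starts in $X$ with probability $\delta^n$. Thus the expected reward of episode $k$ is at most
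$$C\delta\,\frac{\delta^m+K\delta^d}{\max\{\delta,h\}}.$$
The regret is at least $cK\delta$ whenever the fraction is sufficiently small. There are two applications.

- If $m\ge2$, take $\delta$ to be a small multiple of $K^{-1/(d-1)}$. This gives $cK^{1-1/D}$.
- If $\delta_0:=(h/K)^{1/d}\ge K^{-1/D}$, then $\delta_0^m/h=1/(K\delta_0^n)\le1$. Taking $\delta$ to be a small multiple of $\delta_0$ gives $cK(h/K)^{1/d}$, for every $m$.

It remains to obtain $cK^{1-1/D}$ for $m=1$. We may assume $h=0$, since this only helps the learner.

**Hidden wells.** Set $I:=\delta/\gamma$ and $\rho:=\sqrt{LI}$, with $\delta$ small enough that $\delta\le\rho/4$. Let $\zeta_{X,j}$, $j\in\mathbb Z$, be independent fair bits, and define
$$r(x,a):=-\operatorname{dist}(a,\rho\mathbb Z)+\sum_{X,j}\zeta_{X,j}\Big(\min\big\{4\operatorname{dist}_\infty(x,X^c),\ \delta-|a-j\rho|\big\}\Big)_+ .$$
An episode in $X$ *enters well* $(X,j)$ when $|a-j\rho|\le\delta$.

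We call $\delta-r$ the loss rate. It is at least $\operatorname{dist}(a,\rho\mathbb Z)$, and it is at least $\delta$ outside the wells whose bit is one. The regret of an episode is its expected loss minus the optimal discounted loss.

Moving to the nearest multiple of $\rho$ shows that the optimal loss is at most $2I$. Passing between two different wells incurs an undiscounted loss of at least
$$(\rho^2/4-\delta^2)/L\ge3I/16.\tag{B.1}$$
If $R_k$ is the averaged regret of episode $k$, the expected number of wells that it enters is therefore at most $12+6R_k/I$.

We will take $\delta$ of order $K^{-1/D}$, so we may assume $\sum_kR_k\le KI$. The expected number of wells entered in all episodes is then at most $18K$.

Call episode $k$ *fresh* if the following hold:

- its state lies in the core of some $X$;
- its initial action is within $\rho/16$ of some $(j+\frac12)\rho$;
- neither $(X,j)$ nor $(X,j+1)$ was entered earlier.

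For small $\delta$, the first two conditions have probability at least $2^{-n-4}$. Each previously entered well excludes starts of probability at most $\delta^n\rho/4$. Take $\delta$ to be a sufficiently small multiple of $K^{-1/(n+1/2)}$. Then each episode is fresh with probability at least $2^{-n-5}$.

In a fresh episode, the two adjacent bits are still independent and fair. Consider the control that the learner would use if the episode never ended. Until it first enters a well, it does not depend on these bits. With conditional probability $1/4$, the first well entered has bit zero and the other adjacent well has bit one. If no well is ever entered, we designate $(X,j)$ as the first.

On this event, moving directly to the center of the better well has loss at most
$$\frac1L\Big(\frac{\rho^2}8+\frac{\rho^2}{32}+\delta\rho\Big)=\frac{5I}{32}+o(I)\qquad(\delta\to0).$$
Choose $t_*$ with $e^{-\gamma t_*}=3/4$. If the learner enters a second well by time $t_*$, the left side of (B.1) shows that its discounted loss is at least $3I/16-o(I)$. Otherwise its loss rate is at least $\delta$ on $[0,t_*]$, and its discounted loss is at least $I/4$.

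For small $\delta$, its regret on this event is thus at least $I/64$. Regret is nonnegative on all other events, so $R_k\ge cI$ for every $k$. This gives $cK^{1-1/D}$. ∎

### B.2 Proposition 1

*Proof.* Labels in $\mathcal C$ lie within distance $CR$ of the origin, so $|\mathcal C|\le CR^d\delta^{-d}$. We also have
$$\delta^{-d}\min\{\delta,p\}\le\delta^{-D}p^\chi,\tag{B.2}$$
where for $m=1$ we use $\min\{\delta,p\}\le\sqrt{\delta p}$. The original path therefore satisfies
$$\Gamma(\delta)\le|\mathcal C|\min\{\delta,2p\}\le CR^d\delta^{-D}p^\chi .$$

Apply Lemma 1 successively with $T=2^i\delta$ and $A=2+2i/J$, for $i=0,\dots,J-1$. Throughout, $\Delta\le CJ^2\delta$. Parts (a) and (b) give (i)–(iii). Part (c) gives
$$\mathbb E\Theta_v\ge\big(1-\tfrac1{2J}\big)^J\mu_v\ge\mu_v/2 .$$
Part (d), (B.2) and $2^J\delta\ge4$ give $\tilde\Gamma(4)\le CJ^3R^d\delta^{-D}p^\chi$. All labelled times lie in $[0,4]$, so
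$$\sum_{v\in\mathcal C}\mathbb E\Theta_v^2/\mu_v\le2e^{4\gamma}\tilde\Gamma(4).$$
This proves (iv). ∎

### B.3 Proposition 2

*Proof.* Let $z$ be a path that uses consistent vector fields. Let $z^M$ be the trajectory of a consistent model with the same initial pair and control. By (4.1) and Gronwall's inequality,
$$|z^M(t)-z(t)|\le\operatorname{err}(t):=2\ell\int_0^te^{\ell(t-s)}w(z(s))\,ds.\tag{B.3}$$
Fubini's theorem gives
$$\int_0^\infty e^{-\gamma t}\operatorname{err}(t)\,dt=\theta_0\int_0^\infty e^{-\gamma t}w(z(t))\,dt.\tag{B.4}$$

Fix a consistent reward $\hat r$. If such a random path starts with law $\nu$, has occupation measure $\mu$ and induces the policy $\pi$, then (4.1), (B.3) and (B.4) imply
$$\Big|V^M(\pi)-\int\hat r\,d\mu\Big|\le3B\int w\,d\mu.\tag{B.5}$$
For consistent $M$ and $M'$, three applications of (B.5) give
$$V_\star^M\le\int\hat r\,d\mu^M+3B\mathcal E\le V^{M'}(\pi_M)+6B\mathcal E\le V^{M'}_\star+6B\mathcal E\le\int\hat r\,d\mu^{M'}+9B\mathcal E .$$
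Averaging over $M'$ yields $V^M_\star\le\int\hat r\,d\bar\mu+9B\mathcal E$.

The hypothesis on $\mu$ gives $\int w\,d\mu\le2\mathcal E$ and $\int\hat r\,d\mu\ge\int\hat r\,d\bar\mu-B\mathcal E$. By (B.5), $V^M(\pi)\ge\int\hat r\,d\bar\mu-7B\mathcal E$. Hence $\pi$ is safe. ∎

### B.4 Proposition 3

We write $\lesssim$ and $\gtrsim$ for inequalities that hold up to a factor $C(\log K)^C$. Let $\mathcal G':=\{g\in\mathcal G:w(g)\ge K^{-3/4}\}$. Since $D\ge3/2$, we have $\mathcal E\ge\varepsilon\ge K^{-2/3}$. We first treat a single mixture of models.

**Lemma 2.** *Let $\bar\mu$ be a finite convex combination of measures $\mu^M$ of consistent models, with $\int w\,d\bar\mu\ge\mathcal E/2$. There are a safe policy $\pi$ and a subset of $\mathcal G'$ on which $P_\pi\gtrsim1/N$ and whose cells contribute $\gtrsim\mathcal E$ to $\int w\,d\bar\mu$.*

*Proof.* Fix constants $\theta_0<\theta_1<\theta_2<\theta_3<\theta$. Choose $\kappa\in(0,1]$ so that
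$$e^{4\ell\kappa}(\theta_2+8\ell\kappa)\le\theta_3 .$$
Generate a path $z$ by drawing $M$ from the mixture and following $\pi_M$ in $M$. The *contribution* of a random set of times is the expected integral of $e^{-\gamma t}w(z(t))$ over that set.

**Step 1: selecting one scale.** Discard three sets of times.

- Times with $\operatorname{err}(t)>\theta_1w(z(t))$. By (B.4), they contribute at most a fraction $\theta_0/\theta_1<1$ of the total.
- Times $t>H$. They contribute at most $CK^{-2}$.
- Times with $w(z(t))<c_1\mathcal E$. They contribute at most $c_1\mathcal E/\gamma$.

For a small constant $c_1$, the remaining times contribute at least $c\mathcal E$. Cover the remaining values of $w$ by $O(\log K)$ intervals $[\lambda,\lambda\theta_2/\theta_1)$ with $c_1\mathcal E\le\lambda\le C$. Keep the times belonging to one interval that contributes $\gtrsim\mathcal E$. At these times, $\operatorname{err}(t)\le\theta_2\lambda$.

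Set $\psi:=(1+w/\lambda)/\kappa$. Since $2\ell\int_0^tw(z)\,ds\le\operatorname{err}(t)$, the kept times satisfy $\int_0^t\psi(z)\,ds\le C\log K$. Hence there is an integer $j$ such that the kept times with $\int_0^t\psi(z)\,ds\in[j,j+1)$ contribute $\gtrsim\mathcal E$. Call these times *marked*. Let $S$ be the time at which this integral equals $j$. All marked times lie in $[S,S+1]$.

Paths whose marked set has measure at most $K^{-2}$ contribute at most $CK^{-2}$. Thus, for some dyadic $p\le1$, the marked times on the event
$$\Omega_1:=\{\text{the marked set has measure in }(p/2,p]\}$$
contribute $\gtrsim\mathcal E$. Put $q:=\mathbb E[e^{-\gamma S}\mathbf 1_{\Omega_1}]$. This contribution lies between $e^{-\gamma}\lambda pq/2$ and $C\lambda pq$, and it is at most $\mathcal E$. Therefore
$$\mathcal E\lesssim\lambda pq\le2e^\gamma\mathcal E.\tag{B.6}$$
On $\Omega_1$ we have $S\le H$. Since $\operatorname{err}$ is nondecreasing, we also have $\operatorname{err}(S)\le\theta_2\lambda$.

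**Step 2: constructing the policy.** Set $\delta:=\lambda/(\log K)^3$, so that $J=O(\log K)$. Consider the tail $z(S+\cdot)$ under the probability measure
$$d\mathbb P':=q^{-1}e^{-\gamma S}\mathbf 1_{\Omega_1}\,d\mathbb P .$$
Label each marked time by the nearest point of $\delta\mathbb Z^d$, and leave other times unlabelled. The clock of the tail is at most $2$ at labelled times. For large $K$,
$$C_0J\delta\operatorname{Lip}\psi\le C_0J\delta/(\kappa\lambda)\le1 .$$
Thus Proposition 1 applies and gives $(\tilde z,\tilde u)$. The masses $\mu_v$ of the tail satisfy $\sum_v\mu_v\ge e^{-\gamma}p/2$.

Modify the original path as follows. On $\Omega_1$, with probability $p$, replace its tail by a sample of $(\tilde z,\tilde u)$ conditioned on $\tilde z(0)=z(S)$. Let $\pi$ be the induced policy.

By Proposition 1(i)–(ii) and the definition of $\mathbb P'$, the expected discounted integral of any Lipschitz $\phi$ changes by at most $pq\cdot CJ\delta\operatorname{Lip}\phi$. By (B.6), this is at most $\mathcal E\operatorname{Lip}\phi$ for large $K$. Proposition 2 shows that $\pi$ is safe.

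**Step 3: obtaining readings.** Suppose that the tail was replaced and that $\tilde u(t)=v$. The bound $\tilde\alpha(t)\le4$ gives $t\le4\kappa$ and $\int_0^tw(\tilde z)\,ds\le4\kappa\lambda$. The error bound (B.3) for the modified path at time $S+t$ is therefore at most
$$e^{4\ell\kappa}(\theta_2\lambda+8\ell\kappa\lambda)\le\theta_3\lambda .$$
In every consistent model, the executed trajectory is then within $\theta_3\lambda+CJ^2\delta$ of $v$.

A fixed set of times of measure $\Theta$ contains a scheduled reading with probability at least $1-e^{-\Theta/h}\ge\Theta/(\Theta+h)$. Define $P_v:=\mathbb E[\Theta_v/(\Theta_v+h)]$. The episode survives until $S+4$ with conditional probability $e^{-\gamma(S+4)}$. Hence a reading at a time labelled $v$ occurs with probability at least
$$e^{-4\gamma}pq\,P_v.\tag{B.7}$$

The Cauchy–Schwarz inequality gives $(\mathbb E\Theta_v)^2\le P_v\,\mathbb E[\Theta_v(\Theta_v+h)]$. By Proposition 1(iv),
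$$\sum_{v\in\mathcal C}\frac{\mu_v}{P_v}\le4\sum_{v\in\mathcal C}\frac{\mathbb E\Theta_v^2}{\mu_v}+2h|\mathcal C|\lesssim\lambda^{-D}p^\chi+h\lambda^{-d}.$$
By Markov's inequality, labels carrying at least half of $\sum_v\mu_v$ satisfy
$$1/P_v\lesssim p^{-1}\big(\lambda^{-D}p^\chi+h\lambda^{-d}\big).$$
Call these labels *good*. For a good label, the reciprocal of (B.7) is
$$\lesssim\frac{\lambda^{-D}}{p^{2-\chi}q}+\frac{h\lambda^{-d}}{p^2q}\le(\lambda pq)^{-D}+h(\lambda pq)^{-d}\lesssim N .$$
Here we used $p,q\le1$, $D\ge2-\chi$, $d\ge2$ and (B.6).

The marked times on $\Omega_1$ with good labels contribute at least $\lambda q\sum_{v\text{ good}}\mu_v\gtrsim\mathcal E$. Let $g$ be the center of a cell containing the original path at such a time, with label $v$. Then $w(g)\ge\lambda-\sigma$ and $|g-v|\le\sqrt d\,\delta+\sigma$.

Both $\sigma/\lambda$ and $J^2\delta/\lambda$ tend to zero uniformly as $K\to\infty$. Thus $g\in\mathcal G'$, and the reading in (B.7) is within $\theta w(g)$ of $g$. It occurs by time $H+4$, so $P_\pi(g)\gtrsim1/N$. ∎

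*Proof of Proposition 3.* Choose $\Lambda_1=(\log K)^C$ large enough to absorb the factors in Lemma 2.

For each consistent $M$ with $\int w\,d\mu^M\ge\mathcal E/2$, form the vector in $\mathbb R^{\mathcal G'}$ whose entries are the integrals of $w\,d\mu^M$ over the corresponding cells. Let $\mathcal V$ be the convex hull of these vectors. Define
$$\mathcal W:=\big\{y\in[0,1]^{\mathcal G'}:y\le\Lambda_1NP_\pi\text{ for some safe }\pi\big\}.$$
Mixtures of safe policies are safe, and $P_\pi$ is concave under mixing. Thus $\mathcal W$ is convex.

Lemma 2 gives $\sup_{y\in\mathcal W}\mathbf v\cdot y\ge\mathcal E/\Lambda_1$ for each $\mathbf v\in\mathcal V$. Apply von Neumann's minimax theorem to the compact convex closures of $\mathcal V$ and $\mathcal W$, and then approximate the maximizer. We obtain a single $y\in\mathcal W$ such that
$$\mathbf v\cdot y\ge\mathcal E/(2\Lambda_1)\quad\text{for all }\mathbf v\in\mathcal V.$$

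Let $\pi$ be an associated safe policy, and let $\mathcal U:=\{g:y(g)\ge1/(4\Lambda_1)\}$. The entries of $\mathbf v$ sum to at most $\mathcal E$, so those in $\mathcal U$ sum to at least $\mathcal E/(4\Lambda_1)$. On $\mathcal U$ we have $P_\pi\ge1/(4\Lambda_1^2N)$. Any $\Lambda\ge4\Lambda_1^2$ now satisfies both claims. ∎

### B.5 Theorem 2

*Proof.* Call one pass through the loop of Algorithm 1 a *phase*. By Proposition 3(i) and a union bound, with conditional probability at least $1/2$, every $g\in\mathcal U$ receives a reading within distance $\theta w(g)$ during the phase.

On this event, the updated function $w'$ satisfies, for each $z$ in the cell of $g\in\mathcal U$,
$$w'(z)\le\theta w(g)+4\sigma\le\frac{1+\theta}2\,w(z),$$
because $w(g)\ge K^{-3/4}$ and $K$ is large. Moreover, $w'\le w$ everywhere, and the set of consistent models can only shrink. Models with $\int w\,d\mu^M<\mathcal E/2$ keep this bound, and Proposition 3(ii) applies to the others. Hence
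$$\mathcal E'\le\Big(1-\frac{1-\theta}{2\Lambda}\Big)\mathcal E .$$
Since $\mathcal E$ never increases, starts below $C$, and $\varepsilon\ge K^{-2/3}$, the expected number of phases is at most $C\Lambda\log K$.

Each policy used is safe. As $\log|\mathcal G|\le C\log K$, the conditional expected regret of a phase is at most
$$16B\mathcal E\,\big\lceil\Lambda N\log(2|\mathcal G|)\big\rceil\lesssim\mathcal E^{1-D}+h\mathcal E^{1-d}\le\varepsilon\big(\varepsilon^{-D}+h\varepsilon^{-d}\big)\le2K\varepsilon .$$
After the loop, each episode has expected regret at most $16B\varepsilon$ by Proposition 2. Adding these contributions proves the theorem. ∎

## References

[1] J. Kim, J. Shin, and I. Yang, "Hamilton–Jacobi deep Q-learning for deterministic continuous-time systems with Lipschitz continuous controls," arXiv:2010.14087, 2020.

[2] N. Cho and Y. Kim, "On the stability of Lipschitz continuous control problems and its application to reinforcement learning," arXiv:2404.13316, 2024.

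[3] L. F. Yang, C. Ni, and M. Wang, "Learning to control in metric space with optimal regret," arXiv:1905.01576, 2019.

[4] A. P. Vinod, A. Israel, and U. Topcu, "On-the-fly control of unknown nonlinear systems with sublinear regret," arXiv:2206.11103, 2022.

[5] Y. Ozaki and C. Liu, "Cumulative regret analysis of the Piyavskii–Shubert algorithm in Lipschitz bandits," arXiv:2611.40477, 2026.

[6] T. Koren, R. Livni, and Y. Mansour, "Multi-armed bandits with metric movement costs," arXiv:1710.08997, 2017.

[7] L. Treven, J. Hübotter, B. Sukhija, F. Dörfler, and A. Krause, "Efficient exploration in continuous-time model-based reinforcement learning," arXiv:2310.19848, 2023.

[8] K. Guo, V. Iverson, S. Wijetunga, and W. Chang, "Provably efficient reinforcement learning in continuous-time episodic MDPs with Poisson decision epochs," arXiv:2609.23127, 2026.

[9] J. Blanchet, L. Hao, and R. Xu, "Frequency-uniform log-regret reinforcement learning for diffusions," arXiv:2610.36758, 2026.

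[10] C. Derman and R. E. Strauch, "A note on memoryless rules for controlling sequential control processes," *Annals of Mathematical Statistics*, vol. 37, 1966.

[11] G. Brunick and S. Shreve, "Mimicking an Itô process by a solution of a stochastic differential equation," *Annals of Applied Probability*, vol. 23, 2013.

[12] M. Dudík, D. Hsu, S. Kale, N. Karampatziakis, J. Langford, L. Reyzin, and T. Zhang, "Efficient optimal learning for contextual bandits," in *Uncertainty in Artificial Intelligence*, 2011.

[13] C. D. Aliprantis and K. C. Border, *Infinite Dimensional Analysis*, 3rd ed. Springer, 2006.
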